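\documentclass[reqno,11pt]{amsart}
\usepackage{a4wide,enumerate,mathrsfs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hn}{\mathcal H^{n-1}}
\newcommand{\ez}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\intr}{int}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title[Decomposition into John and chord-arc domains]{Decomposition into John and chord-arc domains with almost no loss of perimeter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that a bounded open set $\Omega\subset\R^n$, whose boundary locally separates a definite amount of volume, can be cut along a surface of area at most $\ez\,\Hn(\partial\Omega)$ into John domains with Ahlfors regular boundaries and uniform constants. Every bounded simply connected planar domain satisfies the separation hypothesis, so this carries a theorem of Friedrich from the plane to all dimensions. If the complement of $\Omega$ has uniformly positive density, the pieces can be taken to be chord-arc domains.

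As an application we obtain a selection principle for arbitrary sets of finite perimeter and finite measure. Each such set $E$ is covered, with an error $\ez|E|$ in volume, by disjoint chord-arc domains whose boundaries lie in $\partial^*E$ up to an area $\ez P(E)$, and whose constants depend only on $n$ and $\ez$.
\end{abstract}

\maketitle

\section{Introduction}

Let $n\ge2$. For a measurable set $E\subset\R^n$ we write $|E|$ for its volume, $P(E)$ for its perimeter, $\partial^*E$ for its reduced boundary and $\nu_E$ for its outer normal. The set of points where $E$ has density $\lambda$ is $E^{(\lambda)}$, and $\partial_*E=\R^n\setminus(E^{(0)}\cup E^{(1)})$. On a bounded domain $\Omega$, consider the Sobolev--Poincar\'e inequality
\begin{equation}\label{SP}
\inf_{c\in\R}\Big(\int_\Omega|u-c|^{\frac n{n-1}}\,dx\Big)^{\frac{n-1}n}\le C\int_\Omega|Du|\,dx
\end{equation}
and the trace inequality
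\begin{equation}\label{trace}
\inf_{c\in\R}\int_{\partial\Omega}|\operatorname{Tr}u-c|\,d\Hn\le C\int_\Omega|Du|\,dx .
\end{equation}
Their constants can be arbitrarily large, even for smooth $\Omega$. This is a basic obstacle in problems where the domain is the unknown.

In their proof of the quantitative Wulff inequality, Figalli, Maggi and Pratelli \cite{FMP2010} overcame it by trimming a set of small deficit until \eqref{trace} holds with a controlled constant. Su and Zhang \cite{SZ2024} gave a geometric version of this step. They proved \eqref{trace} on John domains with an upper density bound, and used the theory of David and Semmes \cite{DS1998} to select such domains near the Wulff shape. Both arguments start from a set which is almost optimal. We show that, once several pieces are allowed, almost optimality plays no role: very general sets can be cut into domains of this kind, and the cuts are negligible compared with the original boundary.

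\subsection{Literature: cutting a domain into John pieces}
For an open set $A$, put $d_A(x)=\dist(x,\R^n\setminus A)$. The length of a curve $\gamma$ is $\ell(\gamma)$.

\begin{defn}
Let $J\ge1$ and let $A\subset\R^n$ be a bounded domain.
\begin{enumerate}[(i)]
\item $A$ is \emph{$J$-John} if there is $x_0\in A$ such that each $x\in A$ is joined to $x_0$ by a curve $\gamma\subset A$ with $\ell(\gamma[x,z])\le Jd_A(z)$ for all $z\in\gamma$.
\item $A$ is \emph{$J$-uniform} if any $x,y\in A$ are joined by a curve $\gamma\subset A$ with $\ell(\gamma)\le J|x-y|$ and $\min\{\ell(\gamma[x,z]),\ell(\gamma[z,y])\}\le Jd_A(z)$ for all $z\in\gamma$.
\item $\partial A$ is \emph{$J$-regular} if $J^{-1}r^{n-1}\le\Hn(\partial A\cap B_r(x))\le Jr^{n-1}$ for all $x\in\partial A$ and $0<r<\diam A$.
\item $A$ is \emph{$J$-chord-arc} if it is $J$-uniform, $\partial A$ is $J$-regular, and $B_r(x)\setminus A$ contains a ball of radius $r/J$ for all $x$ and $r$ as in (iii).
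\end{enumerate}
\end{defn}

Bounded uniform domains are John. On a John domain one has \eqref{SP} \cite{B1988} and Korn's inequality \cite{ADM2006}, with constants controlled by $J$. By \cite[Theorem 1.3]{SZ2024}, inequality \eqref{trace} holds with $C=C(n,J,a_0)$ on every $J$-John domain of finite perimeter which satisfies
\begin{equation}\label{SZ cond}
\Hn(\partial\Omega\setminus\partial_*\Omega)=0\quad\text{and}\quad\Hn(\partial\Omega\cap B_r(x))\le a_0r^{n-1}\ \text{ for all }x\in\partial\Omega,\ r>0.
\end{equation}
Converse results, under additional assumptions, are in \cite{BK1995}, \cite[Theorem 6.1]{DS1998} and \cite{SWZ2026}. Chord-arc domains are considerably better. They are extension domains for all Sobolev spaces \cite{J1981}, and their harmonic measure is an $A_\infty$ weight \cite{DJ1990}.

The closest earlier result is due to Friedrich \cite[Theorem 1.1]{F2018}. For every $\ez>0$, each bounded simply connected domain $\Omega\subset\R^2$ of class $C^1$ splits into finitely many $J(\ez)$-John domains $\Omega_j$ with
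$$\sum_j\mathcal H^1(\partial\Omega_j)\le(1+\ez)\mathcal H^1(\partial\Omega).$$
His proof is an analysis of polygons. He leaves higher dimensions aside, and he describes the problem without topological restrictions, which amounts to a version in $BV$, as more challenging still.

If a large multiple of the perimeter is allowed, other results are available. Jones \cite{J1990} cut simply connected planar domains into Lipschitz domains, and Krandel \cite{K2022} obtained decompositions or coverings of this type in $\R^n$ under flatness assumptions. Here the point is the factor $1+\ez$, which is what one needs when the perimeter is the energy.

\subsection{The decomposition theorem}
For $n\ge3$ the conclusion of Friedrich's theorem fails even for domains homeomorphic to a ball; see Remark \ref{examples}. We replace simple connectivity by the following condition.

\begin{defn}\label{def imp}
Let $0<\kappa\le1$. A bounded open set $\Omega$ is \emph{$\kappa$-impermeable} if, for all $x\in\partial\Omega$ and $r>0$, there is a convex open set $D\subset B_r(x)$ such that
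$$|D\setminus O|\ge\kappa r^n\quad\text{for every connected (possibly empty) open set }O\subset D\cap\Omega .$$
\end{defn}

This holds, with $D=B_r(x)$, under the exterior density condition
\begin{equation}\label{ext}
|B_r(x)\setminus\Omega|\ge\kappa r^n\quad\text{for all }x\in\partial\Omega,\ r>0 .
\end{equation}
It also allows slits and inward cusps. In fact, every bounded simply connected domain $\Omega\subset\R^2$ is $\frac1{16}$-impermeable. To see this, note that $\overline{B_{r/4}(x)}\setminus\Omega$ contains a continuum joining $x$ to a point $y$ with $|x-y|=r/4$. Choose coordinates with $x=0$ and $y=(r/4,0)$, and let $D=(0,\frac r4)\times(-\frac r2,\frac r2)$. Then no path in $D\cap\Omega$ joins the two squares $D\cap\{\pm x_2>r/4\}$.

For an open set $A$ we put $\partial^+A=\partial A\setminus A^{(0)}$, so that $\partial_*A\subset\partial^+A\subset\partial A$. Our main result is the following.

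\begin{thm}\label{main}
Let $\Omega\subset\R^n$ be a bounded $\kappa$-impermeable open set with $\Hn(\partial^+\Omega)<\infty$, and let $\ez>0$. There is $J=J(n,\kappa,\ez)$ such that the following holds.
\begin{enumerate}[(i)]
\item There is a relatively closed set $\Sigma\subset\Omega$, locally contained in finitely many hyperplanes, such that
$$\Hn(\Sigma)\le\ez\,\Hn(\partial^+\Omega)$$
and every component $\Omega_j$ of $\Omega\setminus\Sigma$ is a $J$-John domain with $J$-regular boundary.
\item If $\Omega$ satisfies \eqref{ext}, then $\Hn(\partial^+\Omega)=P(\Omega)$, and $\Sigma$ can be chosen so that every $\Omega_j$ is a $J$-chord-arc domain.
\end{enumerate}
\end{thm}

There may be infinitely many pieces, as is unavoidable at an outward cusp. The constant $J$ comes from a compactness argument and is not explicit.

\begin{cor}\label{cor trace}
Suppose in addition that $\Hn(\partial\Omega\cap\Omega^{(1)})=0$. Then the pieces in Theorem \ref{main} can be chosen so that
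$$\sum_j\Hn(\partial\Omega_j)\le(1+2\ez)P(\Omega),$$
and \eqref{SP} and \eqref{trace} hold on each $\Omega_j$ with $C=C(n,\kappa,\ez)$.
\end{cor}

\begin{rem}\label{examples}
Three examples explain the hypotheses. In the first two, $N$ is large compared with $J$.

(a) Let $n\ge3$. Remove from $(0,1)^n$ very thin closed vertical cylinders of height $\frac34$, standing on the bottom face at the points of a lattice of mesh $1/N$. The result is homeomorphic to a ball, and its boundary has area at most $2n+1$. Since $d_\Omega\le C/N$ on $\{x_n\le\frac34\}$, every $J$-John subdomain meeting $\{x_n<\frac12\}$ has diameter at most $CJ/N$. Thus a partition into $J$-John domains has total perimeter at least $cN/J$.

(b) Remove from $(-1,1)^n$ the closed black squares of a checkerboard of mesh $1/N$ in $\{x_n=0\}$. The boundary is regular, and even uniformly rectifiable, uniformly in $N$. A $J$-John subdomain cannot meet both hyperplanes $\{x_n=\pm\frac12\}$, because $d_\Omega\le C/N$ on $\{x_n=0\}$. Hence $\Sigma$ meets every vertical segment through a white square, and $\Hn(\Sigma)\ge2^{n-2}$.

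(c) Let $\Omega$ be the unit disk slit along a radius. A uniform subdomain cannot contain $\Omega\cap\partial B_t(0)$ for any $0<t<1$. So uniform pieces force $\mathcal H^1(\Sigma)\ge1$, and \eqref{ext} cannot be dropped from (ii).
\end{rem}

\subsection{Application: A selection principle for all sets of finite perimeter}
If we may add a small amount of volume, no geometric hypothesis is needed.

\begin{thm}\label{selection}
For every $\ez>0$ there is $J=J(n,\ez)$ with the following property. Let $E\subset\R^n$ have finite perimeter and $0<|E|<\infty$. Then there are at most countably many disjoint $J$-chord-arc domains $\Omega_j$ such that
$$\Big|E\setminus\bigcup_j\Omega_j\Big|=0,\qquad\sum_j|\Omega_j|\le(1+\ez)|E|,$$
and, for every Borel function $f:\R^n\times\mathbb S^{n-1}\to[0,1]$,
\begin{equation}\label{energy}
\sum_j\int_{\partial\Omega_j}f(x,\nu_{\Omega_j})\,d\Hn\le\int_{\partial^*E}f(x,\nu_E)\,d\Hn+\ez P(E).
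\end{equation}
In particular, $\sum_jP(\Omega_j)\le(1+\ez)P(E)$ and $\sum_j\Hn(\partial\Omega_j\setminus\partial^*E)\le\ez P(E)$.
\end{thm}

One family thus serves all surface energies at once, Wulff perimeters included, with no continuity in $x$ and no convexity in $\nu$. Unlike in \cite[Proposition 1.6]{SZ2024}, the error is not tied to the isoperimetric deficit. In exchange, $E$ is arbitrary and the selected domains are chord-arc. To our knowledge, Theorem \ref{main}(ii) and Theorem \ref{selection} are new also in the plane.

The proof of Theorem \ref{main} is variational. After a preliminary cut which bounds the density of the boundary, we almost minimize
$$\Hn(\Sigma)-\tau\sum_j|A_j|^{\frac{n-1}n}$$
over partitions $\{A_j\}$ into unions of Whitney cubes, where $\Sigma$ is the set of interfaces and $\tau$ is small. The isoperimetric inequality makes $\Sigma$ small. Concavity gives a relative isoperimetric inequality in each piece. Impermeability prevents the pieces from degenerating to a sieve as in Remark \ref{examples}(b), and this turns the relative isoperimetric inequality into the John condition.

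Section \ref{sec john} proves Theorem \ref{main}(i) and Corollary \ref{cor trace}. Section \ref{sec ca} proves Theorem \ref{main}(ii). Theorem \ref{selection} is deduced in the Appendix.

\section{Decomposition into John domains}\label{sec john}

\subsection{Preliminary}
Put $\alpha=\frac{n-1}n$, and write $P(E;A)$ for the perimeter of $E$ in an open set $A$. We use the isoperimetric inequality in the form $2|E|^\alpha\le P(E)$, and Federer's theorem $P(E;A)=\Hn(A\cap\partial_*E)$. For these and other facts on sets of finite perimeter, see \cite{EG1992,M2012}. The constants $c,C>0$ depend only on $n$ and on the parameters of the statement being proved.

Fix $\Omega$ as in Theorem \ref{main}, and let $\mathscr W$ be its Whitney decomposition \cite[Chapter VI]{S1970}. It consists of closed dyadic cubes $Q$ with disjoint interiors, whose sides $\ell(Q)$ satisfy
$$\sqrt n\,\ell(Q)\le\dist(Q,\partial\Omega)\le4\sqrt n\,\ell(Q).$$
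The sides of touching cubes differ by a factor at most $4$. The cubes touching $Q$ cover $\frac32Q$. The cubes $\frac{11}{10}Q$ lie in $\Omega$ and have bounded overlap.

Two cubes are \emph{adjacent} if their intersection is a facet of one of them. A \emph{chain} is a finite sequence of cubes in which consecutive ones are adjacent. We use three elementary facts.
\begin{enumerate}
\item[(W1)] Any two cubes meeting a given point, or a given compact curve in $\Omega$, are joined by a chain of such cubes. This is because faces of dimension $n-2$ do not disconnect a ball.
\item[(W2)] If $Q,Q'$ are adjacent and $\ell(Q)\le\ell(Q')$, their centers are joined by a polygon of length at most $C\ell(Q)$, each point of which is the center of a translate of $Q$ inside $Q\cup Q'$. To obtain it, slide $Q$ into $Q'$.
\item[(W3)] Suppose that $\Hn(Y\cap B_r(z))\le Cr^{n-1}$ for all $z$ and $r$. Let $S$ range over some Whitney cubes of an open set, with $\Hn(Y\cap\frac{11}{10}S)\ge c\,\ell(S)^{n-1}$, and let $Y_S\subset\frac{11}{10}S$ lie in at most $C$ hyperplanes. Then $Y\cup\bigcup_SY_S$ satisfies an upper bound of the same kind. Indeed, only boundedly many $Y_S$ with $\ell(S)\ge r$ meet $B_r(z)$, and the others contribute at most $C\Hn(Y\cap B_{Cr}(z))$.
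\end{enumerate}

A \emph{block} is a set of the form
$$A=\intr\bigcup_{Q\in\mathscr A}Q=\Omega\setminus\bigcup_{Q\in\mathscr W\setminus\mathscr A}Q,\qquad\emptyset\ne\mathscr A\subset\mathscr W .$$
The members of $\mathscr A$ are the \emph{cubes of $A$}. They are exactly the Whitney cubes that meet $A$. A \emph{partition} $\{A_j\}$ of a block $U$ is the family of blocks given by a partition of its cubes, and its \emph{wall} is $\Sigma=U\setminus\bigcup_jA_j$. Up to an $\Hn$-null set, $\Sigma$ is the union of the common facets of adjacent cubes from different blocks. We have $\partial^+A_j\subset\partial^+U\cup\Sigma$, and a point belongs to at most two of the sets $\partial^*A_j$. Hence
\begin{equation}\label{sum per}
\sum_j|A_j|^\alpha\le\frac12\sum_jP(A_j)\le\Hn(\partial^+U)+\Hn(\Sigma).
\end{equation}

The advantage of blocks is that our hypotheses survive any number of cuts.

\begin{lem}\label{inherit}
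Every block is $c(n)\kappa$-impermeable. If $\Omega$ satisfies \eqref{ext}, then every block satisfies it with constant $c(n)\kappa$.
\end{lem}
\begin{proof}
Let $A$ be a block, $x\in\partial A$ and $r>0$. If $d_\Omega(x)\le r/2$, use the hypothesis on $\Omega$ in a ball $B_{r/2}(x')\subset B_r(x)$ with $x'\in\partial\Omega$. Otherwise $x$ lies in a Whitney cube which is disjoint from $A$ and has side at least $r/(10\sqrt n)$. Then $|B_r(x)\setminus A|\ge c(n)r^n$.
\end{proof}

We call $A$ an \emph{$L$-block} if it has a distinguished cube $Q_A$, its \emph{root}, such that each cube $Q$ of $A$ admits a chain $Q=Q_1,\dots,Q_m=Q_A$ of cubes of $A$ with
\begin{equation}\label{route}
\ell(Q_i)\le L\,2^{-(j-i)/L}\,\ell(Q_j)\quad\text{for all }i\le j .
\end{equation}
We fix one such chain and call it the \emph{route} of $Q$. Summing \eqref{route}, we find $C_1=C_1(n,L)\ge1$ with
\begin{equation}\label{route sum}
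\sum_{i\le j}\diam Q_i\le C_1\ell(Q_j),\qquad\diam A\le2C_1\ell(Q_A).
\end{equation}
An $L$-block is a $C(n,L)$-John domain. Indeed, join $x\in A\cap Q$ to the center of $Q$ by a segment, and then follow the route of $Q$ along the polygons of (W2). The John condition follows from \eqref{route sum}.

\subsection{From isoperimetry to the John condition}
In this subsection $A$ is any bounded $\kappa$-impermeable open set.

\begin{lem}\label{hardy}
For $x\in\partial A$, $z\in\R^n$ and $r,t,R>0$,
\begin{gather}
|A\cap B_r(x)|\le Cr\,\Hn(\partial^+A\cap B_r(x)),\label{hardy 1}\\
|\{0<d_A<t\}\cap B_R(z)|\le Ct\,\Hn(\partial^+A\cap B_{R+4t}(z)).\label{hardy 2}
\end{gather}
\end{lem}
\begin{proof}
For a convex open set $D\subset B_r(x)$ and a measurable set $O\subset D$, the Poincar\'e inequality gives
$$|O|\,|D\setminus O|\le C(n)r^{n+1}P(O;D).$$
If $|B_r(x)\setminus A|\ge\kappa r^n/2$, then \eqref{hardy 1} follows with $D=B_r(x)$ and $O=A\cap D$.

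Otherwise take $D$ from Definition \ref{def imp}. Then $|D|\ge\kappa r^n$ and $|D\cap A|\ge\kappa r^n/2$. If a component of $D\cap A$ has measure at least $\kappa r^n/4$, call it $O$. If not, let $O$ be a union of components with measure between $\kappa r^n/4$ and $\kappa r^n/2$. In both cases $|O|$ and $|D\setminus O|$ are at least $\kappa r^n/4$, and $D\cap\partial_*O\subset\partial^+A$. Hence $\Hn(\partial^+A\cap B_r(x))\ge cr^{n-1}$, which proves \eqref{hardy 1}.

For \eqref{hardy 2}, take a maximal $t$-separated subset of $\partial A$. Sum \eqref{hardy 1} over those balls of radius $2t$ centered at its points which meet $B_R(z)$.
\end{proof}

The next lemma says that the holes in a flat impermeable boundary can be closed at small cost. Let $\Pi=(-1,1)^n$.

\begin{lem}\label{sieve}
For every $\theta>0$ there is $\sigma=\sigma(n,\kappa,\theta)\in(0,\theta)$ with the following property. Suppose that
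\begin{equation}\label{flat}
\Pi\cap\{|x_n|>\sigma\}\subset A\quad\text{and}\quad d_A\le\sigma\ \text{ on }\Pi\cap\{x_n=0\}.
\end{equation}
Then there is a set $G$ which agrees with $\{x_n>0\}$ outside $\{|x_n|\le2\sigma\}$ and satisfies $P(G;A\cap\Pi)\le\theta$.
\end{lem}
\begin{proof}
For a dyadic cube $I\subset[-1,1]^{n-1}$ let $Z_I=\intr I\times(-2\sigma,2\sigma)$. Call $I$ \emph{sealed} if the two sets $Z_I\cap\{\pm x_n>\sigma\}$ lie in different components of $A\cap Z_I$. We claim that there are $m$ and $C_0$, depending on $n$ and $\kappa$, such that every $I$ with $\ell(I)\ge C_0\sigma$ contains a sealed dyadic cube of side $2^{-m}\ell(I)$.

By \eqref{flat} there is $x\in\partial A$ within $2\sigma$ of the center of $I\times\{0\}$. Let $r=\ell(I)/4$, and take $D\subset B_r(x)\subset\intr I\times(-1,1)$ from Definition \ref{def imp}. The convex sets $D^\pm=D\cap\{\pm x_n>\sigma\}$ lie in $A$. If $C_0$ is large, the rest of $D$ has measure at most $\kappa r^n/2$. Impermeability now shows that $|D^\pm|\ge\kappa r^n/2$, and that $D^+$ and $D^-$ lie in different components of $D\cap A$. Each of them contains a ball of radius $cr$. By convexity, $D$ contains a ball of the same radius centered on $\{x_n=0\}$. For suitable $m$ and $C_0$, this ball contains $Z_{I'}$ for a dyadic cube $I'\subset I$ of side $2^{-m}\ell(I)$. Then $I'$ is sealed, and the claim follows.

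Start from the unit cubes, select one sealed subcube in each, and repeat in the remaining subcubes of the same generation. We can perform $k$ rounds if $C_0\sigma\le2^{-mk}$. The selected cubes do not overlap and have side at least $2^{-mk}$. They leave uncovered a set of measure $2^{n-1}(1-2^{-m(n-1)})^k$. Fix $k$ so that this is at most $\theta/2$.

For each selected $I$, let $O_I$ be the component of $A\cap Z_I$ containing $Z_I\cap\{x_n>\sigma\}$, and put
$$G=\{x_n\ge2\sigma\}\cup\bigcup_IO_I.$$
Inside $A\cap\Pi$, the boundary of $G$ lies in the uncovered part of $\{x_n=2\sigma\}$ and in the lateral faces of the boxes $Z_I$. These faces have total area at most $C2^{mk}\sigma$, which is at most $\theta/2$ for small $\sigma$.
\end{proof}

\begin{prop}\label{climb}
For every $M\ge1$ there is $L_0=L_0(n,\kappa,M)$ with the following property. Suppose that, for some $\eta\ge0$,
\begin{align}
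\Hn(\partial^+A\cap B_r(z))&\le M(r^{n-1}+\eta)&&\text{for all }z\in\R^n,\ r>0,\label{upper}\\
\min\{|G|,|A\setminus G|\}^\alpha&\le M(P(G;A)+\eta)&&\text{for all measurable }G\subset A.\label{iso}
\end{align}
Let $x_0$ be a maximum point of $d_A$, and let $x\in A$ satisfy $d_A(x)^{n-1}\ge L_0\eta$. Then there is a curve of length at most $L_0d_A(x)$, along which $d_A\ge d_A(x)/L_0$, joining $x$ either to $x_0$ or to a point $y$ with $d_A(y)\ge20\sqrt n\,d_A(x)$.
\end{prop}

For $\eta=0$, iteration shows that $A$ is John. David and Semmes \cite[Theorem 6.1]{DS1998} proved this for domains with regular boundary and with interior and exterior corkscrew balls.

\begin{proof}
Suppose that the statement fails with $L_0=k$ for a set $A_k$, a maximum point $x_k$ and a parameter $\eta_k$. After translation and scaling, $x=0$, $d_{A_k}(0)=1$ and $\eta_k\le1/k$. Along a subsequence,
$$d_{A_k}\to d\ \text{ locally uniformly},\qquad\Hn\llcorner\partial^+A_k\overset{*}{\rightharpoonup}\mu,\qquad|A_k|\to v\in(0,\infty].$$
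By \eqref{upper}, $\mu\le C\Hn$. Let $A_\infty=\{d>0\}$, and let $V$ be its component containing $0$.

By \eqref{hardy 2} and \eqref{upper}, $|\{0<d_{A_k}<t\}\cap B_R|\le Ct(R^{n-1}+\eta_k)$ for $t\le R$. Hence $\chi_{A_k}\to\chi_{A_\infty}$ in $L^1_{\rm loc}$, and
\begin{equation}\label{layer}
|\{0<d<t\}\cap B_R|\le CtR^{n-1}\quad\text{for }t\le R.
\end{equation}
Thus the gradients of $\chi_V\min\{d/t,1\}$ stay bounded in $L^1_{\rm loc}$ as $t\to0$. So $V$ has locally finite perimeter, and in the same way so does $A_\infty$.

\medskip
\noindent{\bf Step 1: Local cuts.} Fix $\theta>0$. We claim that for $\Hn$-almost every $z\in\partial^*V$ and all small $\rho>0$ the following holds:
\begin{equation}\label{cheap}
\begin{gathered}
P(V;B_\rho(z))\ge c\rho^{n-1},\ \text{ and for all large $k$ there is a set $G_k$ with}\\
P(G_k;A_k\cap B_\rho(z))+\rho^{-1}|(G_k\Delta V)\cap A_k\cap B_\rho(z)|\le C\theta\rho^{n-1}.
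\end{gathered}
\end{equation}
The first inequality holds at every point of $\partial^*V$. For almost every $z\in\partial^*V$, the density of $A_\infty$ at $z$ is $\frac12$ or $1$, and differentiation of measures gives $\mu(B_\rho(z)\setminus\partial^*V)=o(\rho^{n-1})$. Fix such a point. If the density is $\frac12$, then $|(A_\infty\setminus V)\cap B_\rho(z)|=o(\rho^n)$, and we take $G_k=\R^n$.

Suppose that the density is $1$. Use coordinates $y$ centered at $z$ in which $V$ blows up to $\{y_n>0\}$, and let $\sigma$ be given by Lemma \ref{sieve}. Since $\mu\le C\Hn$, De Giorgi's blow-up theorem and the choice of $z$ yield
\begin{equation}\label{off plane}
\mu\big(2\rho\Pi\cap\{|y_n|\ge\sigma\rho/2\}\big)=o(\rho^{n-1}).
\end{equation}
Assume that $\partial A_k$ meets $\rho\Pi\cap\{|y_n|>\sigma\rho\}$ for infinitely many $k$. Passing to the limit in \eqref{hardy 1}, we obtain a ball $B$ of radius $\sigma\rho/2$, centered in the closure of this set, with
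$$|A_\infty\cap B|\le C\sigma\rho\,\mu(\overline B).$$
For small $\rho$ the left side is at least $|B|/2$, contrary to \eqref{off plane}. So for small $\rho$ and large $k$, the two boxes $\rho\Pi\cap\{\pm y_n>\sigma\rho\}$ miss $\partial A_k$. They meet $A_k$, and hence they lie in $A_k$.

Moreover, for small $\rho$, every ball of radius $\sigma\rho/2$ centered on $\rho\Pi\cap\{y_n=0\}$ meets both $V$ and its complement. It therefore meets $\partial V$, where $d=0$. Thus $d_{A_k}\le\sigma\rho$ on $\rho\Pi\cap\{y_n=0\}$ for large $k$. Lemma \ref{sieve}, rescaled by $\rho$, now gives \eqref{cheap}.

\medskip
\noindent{\bf Step 2: Gluing.} We claim that for every $R>0$ there are functions $f_k:A_k\cap B_R\to[0,1]$ with
\begin{equation}\label{no leak}
|Df_k|(A_k\cap B_R)+\int_{A_k\cap B_R}|f_k-\chi_V|\,dx\to0 .
\end{equation}
Let $\rho$ be small. Cover $B_R$ by finitely many balls $B^i$ of radius $\rho/2$ which meet $B_R$ and have bounded overlap. Take nonnegative $\varphi_i\in C_c^\infty(B^i)$ with $\sum_i\varphi_i=1$ on $B_R$ and $|D\varphi_i|\le C/\rho$.

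If $B^i$ contains a point $z$ satisfying \eqref{cheap}, let $g_{i,k}=\chi_{G_k}$ with the corresponding sets $G_k$. By the first inequality in \eqref{cheap}, there are at most $C\rho^{1-n}P(V;B_{R+1})$ such balls. For the other balls, let $g_{i,k}$ be the mean of $\chi_V$ on $B^i$, so that $\int_{B^i}|g_{i,k}-\chi_V|\le C\rho P(V;B^i)$. Denote the union of these other balls by $N_\rho$. By Step 1 and dominated convergence, $P(V;N_\rho)\to0$ as $\rho\to0$.

Put $f_k=\sum_i\varphi_ig_{i,k}$. In $A_k\cap B_R$ we have
$$Df_k=\sum_i\varphi_iDg_{i,k}+\sum_i(g_{i,k}-\chi_V)D\varphi_i .$$
The upper limit of the expression in \eqref{no leak} is therefore at most $C\theta P(V;B_{R+1})+CP(V;N_\rho)$. This is as small as we wish, so a diagonal argument proves \eqref{no leak}.

\medskip
\noindent{\bf Step 3: Growth of $V$.} Let $m(R)=|V\cap B_R|$ and $h>0$. Take $f_k$ from Step 2 in $B_{R+h}$. Multiply it by the radial function which is $1$ on $B_R$, vanishes outside $B_{R+h}$, and has slope $1/h$ in between. By the coarea formula, the product has a superlevel set $F_k\subset A_k$, at a level in $(\frac14,\frac34)$, such that
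$$\limsup_kP(F_k;A_k)\le\frac2h\big(m(R+h)-m(R)\big).$$
Also $m(R)-o(1)\le|F_k|\le m(R+h)+o(1)$. Apply \eqref{iso} to $F_k$, and let $k\to\infty$ and then $h\to0$. We get
\begin{equation}\label{ode}
\min\{m(R),v-m(R)\}^\alpha\le2Mm'(R)\quad\text{for almost every }R>0.
\end{equation}

If $v=\infty$, then $m(R)\ge cR^n$. By \eqref{layer}, $d$ is unbounded on $V$, so there is $y\in V$ with $d(y)>20\sqrt n$.

If $v<\infty$, then \eqref{ode} forces $m(R)\to v$. Choose $R$ with $v-m(R)<|B_1|/2$. For large $k$, at least half of the ball $B_1(x_k)\subset A_k$ lies in $V\cap B_R$. Along a subsequence $x_k\to y$, and the ball $B_1(y)\subset A_\infty$ meets $V$. Hence $y\in V$.

In both cases, join $0$ to $y$ by a polygon in $V$. In the second case, add the segment $[y,x_k]$. For large $k$ this curve has the required properties with $L_0=k$, a contradiction.
\end{proof}

\subsection{The partition}
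We first cut where the boundary is dense. The stopping rule is of Frostman type, as in \cite[Section 3.1]{AV2021}.

\begin{lem}\label{dense}
Let $U$ be a block with $\Hn(\partial^+U)<\infty$, and let $0<\ez<1$. Then $U$ has a partition $\{U_i\}$ whose wall has area at most $\ez\Hn(\partial^+U)$, and such that
$$\sum_i\Hn(\partial^+U_i)\le2\Hn(\partial^+U),\qquad\Hn(\partial^+U_i\cap B_r(z))\le\frac{C(n)}\ez\,r^{n-1}\quad\text{for all }i,z,r.$$
\end{lem}
\begin{proof}
Let $\mu=\Hn\llcorner\partial^+U$ and $M=C(n)/\ez$, with $C(n)$ large. In this proof $S$ and $T$ denote half-open dyadic cubes. Call $S$ \emph{heavy} if $\mu(S)>M\ell(S)^{n-1}$. Heavy cubes have bounded size, and none of them is contained in a Whitney cube. By the upper density theorem for Hausdorff measure, the union of the heavy cubes of side at most $s$ has $\mu$-measure tending to $0$ as $s\to0$.

We shall select some heavy cubes. At any stage, let $\mathscr T_S$ be the family of maximal selected cubes strictly contained in $S$, and put
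$$S^\circ=S\setminus\bigcup_{T\in\mathscr T_S}T,\qquad w(S)=\mu(S^\circ)+\sum_{T\in\mathscr T_S}\ell(T)^{n-1}\le\mu(S).$$
We use the same notation for $S=\R^n$.

Start with $S_0=\R^n$. Choose a dyadic number $s<\ell(S_0)$ such that the maximal heavy subcubes of side at most $s$ have total $\mu$-measure at most $\mu(S_0)/2$. Select them and call them \emph{terminal}. Next, examine the cubes $S\subsetneq S_0$ of side $2s,4s,\dots$, in this order, and select $S$ if $w(S)>M\ell(S)^{n-1}$. Such a cube is heavy. Each selection of a cube $S$, terminal or not, lowers $w(S_0)$ by at least $(M-1)\ell(S)^{n-1}$. So these cubes satisfy $\sum\ell(S)^{n-1}\le\mu(S_0)/(M-1)$.

Now repeat the procedure with each terminal cube as $S_0$, and so on. The family $\mathscr T$ of all selected cubes satisfies
\begin{equation}\label{T sum}
\sum_{T\in\mathscr T}\ell(T)^{n-1}\le\frac{2\mu(\R^n)}{M-1}.
\end{equation}
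Every unselected cube has $w(S)\le M\ell(S)^{n-1}$. Summing over children, we get $w(S)\le2M\ell(S)^{n-1}$ for every dyadic cube.

Group the cubes $Q$ of $U$ according to the smallest $T\in\mathscr T\cup\{\R^n\}$ that contains $\intr Q$. The resulting blocks $U_T$ satisfy
$$\partial^+U_T\subset(\partial^+U\cap T^\circ)\cup\partial T\cup\bigcup_{T'\in\mathscr T_T}\partial T',$$
and the wall lies in $\bigcup_{T\in\mathscr T}\partial T$. The sets $T^\circ$ are disjoint, so \eqref{T sum} gives the bounds on the wall and on the sum.

Finally, consider $\Hn(\partial^+U_T\cap\intr S)$ for a dyadic cube $S$. If $S\subset T$ and $S$ lies in no cube of $\mathscr T_T$, it is at most $2n\,w(S)$. If $S\supset T$, it is at most $2n(\ell(T)^{n-1}+w(T))$. In the other cases it vanishes. It is thus always at most $CM\ell(S)^{n-1}$, and the density bound follows.
\end{proof}

\begin{prop}\label{blocks}
Let $U$ be a block with $\Hn(\partial^+U)<\infty$, and let $0<\ez<1$. Then $U$ has a partition into $L$-blocks with $J$-regular boundaries, whose wall has area at most $\ez\Hn(\partial^+U)$. Here $L$ and $J$ depend only on $n,\kappa,\ez$.
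\end{prop}
\begin{proof}
By Lemma \ref{dense}, after replacing $\ez$ by $\ez/3$, we may assume that $\Hn(\partial^+U\cap B_r(z))\le Cr^{n-1}$ for all $z$ and $r$. Let $\tau=\ez/2$. For a partition $\mathscr P=\{A_j\}$ of $U$ whose wall $\Sigma$ has finite area, set
$$\mathcal F(\mathscr P)=\Hn(\Sigma)-\tau\sum_j|A_j|^\alpha .$$
By \eqref{sum per}, $\mathcal F(\mathscr P)\ge\frac12\Hn(\Sigma)-\tau\Hn(\partial^+U)$. The trivial partition has $\mathcal F<0$. So for every $\eta>0$ we can choose $\mathscr P$ with $\mathcal F(\mathscr P)\le\min\{0,\inf\mathcal F+\eta\}$, and then
\begin{equation}\label{wall small}
\Hn(\Sigma)\le\ez\,\Hn(\partial^+U).
\end{equation}

\medskip
\noindent{\bf Step 1: Upper density of the wall.} We claim that every closed dyadic cube $S$ satisfies
\begin{equation}\label{wall dens}
\Hn(\Sigma\cap\intr S)\le C\ell(S)^{n-1}+2\eta .
\end{equation}
This is trivial if $S$ lies in a Whitney cube. Otherwise, remove all cubes contained in $S$ from their blocks and unite them into one new block. The new wall lies in $(\Sigma\setminus\intr S)\cup\partial S$. Comparing the values of $\mathcal F$, and arguing as for \eqref{sum per}, we obtain
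\begin{align*}
\Hn(\Sigma\cap\intr S)&\le\Hn(\partial S)+\eta+\tau\sum_j|A_j\cap S|^\alpha\\
&\le\tfrac32\Hn(\partial S)+\eta+\tfrac12\Hn\big((\Sigma\cup\partial^+U)\cap\intr S\big).
\end{align*}
This proves \eqref{wall dens}. In particular, each $A\in\mathscr P$ satisfies \eqref{upper} with $M=M(n,\ez)$.

\medskip
\noindent{\bf Step 2: Isoperimetry.} Let $A\in\mathscr P$, and let $G'\subset A$ be a block. Splitting $G'$ off from $A$ adds $P(G';A)$ to the area of the wall. Since $a^\alpha+b^\alpha-(a+b)^\alpha\ge(2-2^\alpha)\min\{a,b\}^\alpha$, we get
\begin{equation}\label{block iso}
\tau(2-2^\alpha)\min\{|G'|,|A\setminus G'|\}^\alpha\le P(G';A)+\eta .
\end{equation}
Given a measurable set $G\subset A$, let $G'$ be formed by the cubes $Q$ with $|G\cap Q|>|Q|/2$. (If there are none, \eqref{block iso} is trivial.) The relative isoperimetric inequality in each cube gives $|G\Delta G'|^\alpha\le CP(G;A)$. If $Q,Q'$ are adjacent cubes of $A$ and exactly one of them is a cube of $G'$, the same inequality in $\intr(Q\cup Q')$ gives
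$$\ell(Q)^{n-1}\le CP(G;\intr(Q\cup Q')).$$
Summing, $P(G';A)\le CP(G;A)$. Hence $A$ satisfies \eqref{iso} with $M=M(n,\ez)$.

\medskip
\noindent{\bf Step 3: Short chains.} In each $A\in\mathscr P$, mark one cube containing a maximum point of $d_A$. Let $Q$ be a cube of $A$ with center $x$, so that $\ell(Q)/2\le d_A(x)\le5\sqrt n\,\ell(Q)$. If $\ell(Q)^{n-1}\ge C\eta$, then Proposition \ref{climb} applies to $x$, by Lemma \ref{inherit}. Since $d_\Omega\ge d_A$, the cubes meeting the resulting curve have side at least $c\,\ell(Q)$, so their number is bounded. By (W1) there is $L_1=L_1(n,\kappa,\ez)$ such that
\begin{equation}\label{leg}
\begin{gathered}
\text{$Q$ is joined, by a chain of at most $L_1$ cubes of its block,}\\
\text{to a marked cube or to a cube of side at least $2\ell(Q)$.}
\end{gathered}
\end{equation}

\medskip
\noindent{\bf Step 4: The limit $\eta\to0$.} There are countably many cubes. So along a sequence $\eta\to0$, each of the statements ``$Q$ and $Q'$ are in the same block'' and ``$Q$ is marked'' is eventually true or eventually false. This defines a partition of $U$ with at most one marked cube in each block. By Fatou's lemma, its wall satisfies \eqref{wall small}, and also \eqref{wall dens} with $\eta=0$. Only finitely many chains of at most $L_1$ cubes start from a given cube. Hence \eqref{leg} holds in the limit for every $Q$.

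Concatenate the chains given by \eqref{leg}. As $\Omega$ is bounded, we eventually reach a marked cube, which is the unique one in the block. The sides of the initial cubes of successive chains at least double, and within one chain the sides vary by a factor at most $4^{L_1}$. Thus \eqref{route} holds with $L=L(L_1)$, and each limit block $A$ is an $L$-block.

In particular $A$ is John, so $|A\cap B_r(x)|\ge cr^n$ for $x\in\partial A$ and $r<\diam A$. Therefore $\partial A=\partial^+A\subset\partial^+U\cup\Sigma$. The upper bound for $\Hn(\partial A\cap B_r(x))$ follows from \eqref{wall dens}, and the lower bound from \eqref{hardy 1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i) and Corollary \ref{cor trace}]
Part (i) is Proposition \ref{blocks} with $U=\Omega$.

Under the hypothesis of the corollary, $\Hn(\partial^+\Omega)=P(\Omega)$. No point of $\partial\Omega_j$ lies in $\Omega_j^{(0)}$. A point of $\Omega\cap\partial\Omega_j$ belongs to a cube disjoint from $\Omega_j$, so it does not lie in $\Omega_j^{(1)}$. Hence $\partial\Omega_j\setminus\partial_*\Omega_j\subset\partial\Omega\cap\Omega^{(1)}$, and $\Omega_j$ satisfies \eqref{SZ cond}. Now \eqref{SP} and \eqref{trace} follow from \cite{B1988} and \cite[Theorem 1.3]{SZ2024}. Finally, a point of $\partial^*\Omega$ lies in at most one of the sets $\partial^*\Omega_j$, and a point of $\Sigma$ lies in at most two. This gives the perimeter bound.
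\end{proof}

\section{From John to chord-arc domains}\label{sec ca}

In this section $\Omega$ satisfies \eqref{ext}. Then $\partial^+\Omega=\partial_*\Omega$, and so $\Hn(\partial^+\Omega)=P(\Omega)$.

Let $A$ be a John domain with regular boundary which satisfies \eqref{ext}. For $t\le r$, the $t$-neighborhood of $\partial A$ has measure at most $Ctr^{n-1}$ in a ball of radius $r<\diam A$. It follows that $B_r(x)\setminus A$ contains a ball of radius $cr$ when $x\in\partial A$ and $r<\diam A$. So does $B_r(x)\cap A$, by the John condition. A regular boundary with these two properties is uniformly rectifiable \cite{D1988,DJ1990}, and hence satisfies the weak geometric lemma \cite{DS1993}. We use this in the following form. Put
$$\beta(x,r)=\inf_{|\nu|=1}\ \sup_{y\in\partial A\cap B_r(x)}\frac{|\nu\cdot(y-x)|}r .$$
Then, for every $\delta>0$,
\begin{equation}\label{wgl}
\int_{\partial A}\#\{k\in\mathbb Z:2^k\le\diam A,\ \beta(x,2^k)>\delta\}\,d\Hn(x)\le C\Hn(\partial A),
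\end{equation}
where $C$ depends only on $n$, $\delta$ and the constants of $A$.

Call a block \emph{linked} if there is a function $N(\cdot)$ such that any two of its cubes with
\begin{equation}\label{close}
\diam(Q\cup Q')\le\Lambda\min\{\ell(Q),\ell(Q')\}
\end{equation}
are joined by a chain of at most $N(\Lambda)$ of its cubes. The next lemma is a sawtooth construction. It is in the spirit of \cite{DJ1990} and of the very big pieces of chord-arc subdomains which Azzam \cite{A2021} found in semi-uniform domains.

\begin{lem}\label{trim}
Let $A$ be an $L$-block with $J$-regular boundary, and let $0<\ez<1$. Then $A$ has a partition into a linked $L$-block $A'$ and blocks $R_i$ such that
$$\sum_i\Hn(\partial R_i)\le\ez\,\Hn(\partial A),\qquad\Hn(\partial A'\cap B_r(z))\le Cr^{n-1}\quad\text{for all }z,r.$$
The constant $C$ and the function $N(\cdot)$ depend only on $n,\kappa,L,J,\ez$.
\end{lem}
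\begin{proof}
Let $\Lambda_1\ge20C_1$ be a power of two, with $C_1$ from \eqref{route sum}, and let $\Lambda_0=800n\Lambda_1$. By Lemma \ref{inherit} we can fix $\delta\le1/(10\Lambda_1)$ so small that no set $B_r(x)\setminus A$ with $x\in\partial A$ lies in a slab of width $2\delta r$.

Let $N_0$ be a large integer. By \eqref{wgl} there is a nonempty compact set $\Gamma\subset\partial A$ such that
\begin{equation}\label{good set}
\Hn(\partial A\setminus\Gamma)\le\frac C{N_0}\Hn(\partial A),
\end{equation}
and each $x\in\Gamma$ has $\beta(x,r)>\delta$ for at most $N_0$ dyadic numbers $r\le\diam A$.

Let $A'$ be the block formed by the routes of all cubes $Q$ of $A$ with $\dist(Q,\Gamma)\le\Lambda_0\ell(Q)$. The root is one of these cubes. Final segments of routes satisfy \eqref{route}, so $A'$ is an $L$-block, and we use them as its routes. By \eqref{route sum},
\begin{equation}\label{near good}
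\dist(Q,\Gamma)\le C\ell(Q)\quad\text{for every cube $Q$ of $A'$},
\end{equation}
with $C$ independent of $N_0$.

\medskip
\noindent{\bf Step 1: The remainder.} The constants in this step do not depend on $N_0$. Let $Q$ be a cube of $A$ but not of $A'$, and let $S$ be a Whitney cube of $\R^n\setminus\Gamma$ meeting $\intr Q$. Then $\Lambda_0\ell(Q)<\dist(Q,\Gamma)\le5\sqrt n\,\ell(S)$. Hence $Q\subset S$ and
$$\dist(S,\partial A)\le\dist(Q,\partial\Omega)\le\ell(S)/40 .$$
Since $\ell(S)\le\diam A$, regularity gives $\ell(S)^{n-1}\le C\Hn(\partial A\cap\frac{11}{10}S)$.

Let $R_S$ be the block formed by all such cubes $Q$ inside $S$. Its boundary lies in the union of $\partial A\cap S$, of $\partial S$, and of the boundaries of the cubes of $A'$ contained in $S$. By \eqref{near good} the latter cubes have side at least $c\,\ell(S)$, so their number is bounded. Consequently,
$$\sum_S\Hn(\partial R_S)\le C\sum_S\ell(S)^{n-1}\le C\Hn(\partial A\setminus\Gamma).$$
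By \eqref{good set} we can fix $N_0$ so that this is at most $\ez\Hn(\partial A)$. As $\partial A'\subset\partial A\cup\bigcup_S\partial R_S$, the density bound follows from (W3).

\medskip
\noindent{\bf Step 2: $A'$ is linked.} Let $Q,Q'$ be cubes of $A'$ satisfying \eqref{close}. By \eqref{near good} there is $x\in\Gamma$ with
$$r_0:=\diam(Q\cup Q'\cup\{x\})\le C\Lambda\min\{\ell(Q),\ell(Q')\}.$$
Consider the first $N_0+1$ dyadic numbers $r\ge r_0$. If one of them satisfies $\Lambda_1r>\diam A$, then by \eqref{route} the routes of $Q$ and $Q'$ contain at most $C(\Lambda)$ cubes, and we join them at the root.

Otherwise, one of these numbers satisfies $\beta(x,\Lambda_1r)\le\delta$, and $r\le\ell(Q_A)$ by \eqref{route sum}. Let $Q_*$ and $Q_*'$ be the first cubes of side at least $r$ on the two routes. Their sides are at most $4r$, and they are reached after at most $C(\Lambda)$ steps. By \eqref{route sum} they lie in $B_{\Lambda_1r/2}(x)$.

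For a suitable unit vector $\nu$, the two caps
$$H^\pm=\{y\in B_{\Lambda_1r}(x):\pm\nu\cdot(y-x)>\delta\Lambda_1r\}$$
miss $\partial A$. By the choice of $\delta$, one of them, say $H^-$, is disjoint from $A$. The centers $p,p'$ of $Q_*,Q_*'$ have $d_A\ge r/2$. So their heights $\nu\cdot(p-x)$ and $\nu\cdot(p'-x)$ are at least $\frac r2-\frac r{10}$. It follows that $H^+\subset A$ and that $d_A\ge r/4$ on the segment $[p,p']$.

The Whitney cubes meeting this segment are therefore cubes of $A$, of side at least $r/(20\sqrt n)$, within distance $\Lambda_1r$ of $x\in\Gamma$. Their number is bounded, and by the choice of $\Lambda_0$ they are cubes of $A'$. By (W1) they join $Q_*$ to $Q_*'$.
\end{proof}

A linked block can still fail to be uniform, because two of its cubes may touch only along an edge. We correct this by removing a thin layer. Write $\hat Q=\frac{33}{32}Q$.

\begin{lem}\label{round}
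Let $A$ be a linked $L$-block with $\Hn(\partial A\cap B_r(z))\le Cr^{n-1}$ for all $z$ and $r$. Then
$$\widetilde A=\Omega\setminus\bigcup\{\hat Q:Q\in\mathscr W\text{ is not a cube of }A\}$$
is a chord-arc domain, with a constant depending only on $n,\kappa,L,C$ and $N(\cdot)$.
\end{lem}
\begin{proof}
\noindent{\bf Step 1: Local geometry.} Let $x\in\widetilde A$ lie in the cube $Q$ of $A$, and let $s=\ell(Q)/4$. Let $Z$ be the cube of side $s/100$ centered at $x$. A removed cube $\hat Q'$ can meet $Q\cup Z$ only if $Q'$ touches $Q$. In that case
\begin{equation}\label{shape}
\hat Q'=\prod_{i=1}^n[a_i-w,\,b_i+w],\qquad a_i,b_i\in s\mathbb Z,\quad\frac s{64}\le w\le\frac s4 .
\end{equation}
This has three consequences.

(a) Let $q\subset Q$ be a dyadic cube of side $s$ containing $x$. For each $\hat Q'$ as in \eqref{shape} there is $i$ with $x_i\notin[a_i-w,b_i+w]$. The part of the $i$-th edge of $q$ outside this interval is itself an interval, and it contains $x_i$ and the open middle half of the edge. Hence the convex hull of $x$ and $\intr\frac12q$ lies in $\widetilde A$. Moreover, $\intr\frac78Q\subset\widetilde A$, and the center of $q$ lies in $\frac34Q$. So $x$ is joined to the center of $Q$, through the center of $q$, by a polygon $\gamma$ of length at most $C\ell(Q)$ with $\ell(\gamma[x,z])\le Cd_{\widetilde A}(z)$ for all $z\in\gamma$.

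(b) For adjacent cubes of $A$ with smaller side $\ell$, the polygon in (W2) stays at sup-distance at least $\ell/2$ from all other Whitney cubes. The cubes touching either of the two are enlarged by at most $\ell/4$. Hence $d_{\widetilde A}\ge\ell/4$ on this polygon.

(c) Among all the intervals in \eqref{shape}, a left endpoint and a right endpoint are at least $s/32$ apart. So the $i$-th edge of $Z$ contains endpoints of at most one kind. Put $e_i=1$ if it contains no left endpoint, and $e_i=-1$ otherwise. Then
$$y\in\widetilde A\cap Z,\quad z\in Z,\quad e_i(z_i-y_i)\ge0\ \text{ for all }i\qquad\Longrightarrow\qquad z\in\widetilde A .$$

\medskip
\noindent{\bf Step 2: Uniformity.} Let $x,y\in\widetilde A$ lie in cubes $Q,Q'$ with $\ell(Q)\ge\ell(Q')$, and let $r=|x-y|$.

Suppose that $r\le\ell(Q)/2400$, and let $p=x+2re$ with $e=(e_1,\dots,e_n)$. By (c), the convex hull of $x$ and the cube of side $2r$ centered at $p$ lies in $\widetilde A$, and the same holds for $y$. So $[x,p]\cup[p,y]$ is a uniform curve.

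Otherwise, follow each of the two routes to its first cube of side at least $r$, or to the root if there is none. By \eqref{route sum}, the two cubes obtained have sides comparable to $r$ and lie within $Cr$ of $x$. As $A$ is linked, they are joined by a bounded number of cubes of $A$, all with sides comparable to $r$. Connect $x$ to $y$ through these three chains, using (a) and (b). By \eqref{route sum}, the resulting curve is $C$-uniform in $\widetilde A$.

\medskip
\noindent{\bf Step 3: The boundary.} We have $\partial\widetilde A\subset\partial A\cup\bigcup\partial\hat Q$, where $Q$ ranges over the cubes which are not cubes of $A$ but touch one. Apply (W1) at a touching point. It gives a facet through this point, of side at least $\ell(Q)/4$, contained in $\partial A$. Thus
\begin{equation}\label{touch}
\Hn(\partial A\cap\tfrac{11}{10}Q)\ge c(n)\ell(Q)^{n-1},
\end{equation}
and (W3) gives the upper density bound for $\partial\widetilde A$. The proof of Lemma \ref{inherit}, with the cubes $\hat Q$, shows that $\widetilde A$ satisfies \eqref{ext} with constant $c(n)\kappa$. Since $\widetilde A$ is John, the lower density bound follows from \eqref{hardy 1}. The exterior balls exist by the remark at the beginning of this section.
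\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $\ez\le\frac18$, and let $U$ be a block with $\Hn(\partial^+U)<\infty$. Proposition \ref{blocks} gives a partition $\{A_j\}$ of $U$. By the John condition and Lemma \ref{inherit}, $\partial A_j=\partial_*A_j$. Hence $\sum_j\Hn(\partial A_j)\le4\Hn(\partial^+U)$ by \eqref{sum per}. Apply Lemma \ref{trim} to each $A_j$. We obtain a partition of $U$ into linked $L$-blocks and remainders $R$. Its wall has area at most $5\ez\Hn(\partial^+U)$, and
$$\sum_R\Hn(\partial^+R)\le4\ez\,\Hn(\partial^+U)\le\tfrac12\Hn(\partial^+U).$$

Start with $U=\Omega$, and repeat this construction in every remainder. All remainders are blocks of the original decomposition $\mathscr W$, so the constants are the same in every generation. A remainder containing the cube $Q$ has perimeter at least $2\ell(Q)^{n-1}$. Hence each cube enters a linked block after finitely many generations. We arrive at a partition of $\Omega$ into blocks satisfying the hypotheses of Lemma \ref{round} with uniform constants. Its wall $\Sigma_0$ has area at most $10\ez P(\Omega)$.

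Replace each block $A$ by $\widetilde A$. For a cube $Q$ of $A$, the set $Q\setminus\widetilde A$ is a union of closed dyadic cubes of side $2^{-8}\ell(Q)$, by \eqref{shape}. Take the interiors of these small cubes as additional pieces. All the pieces are now disjoint $J$-chord-arc domains. The part $\Sigma$ of $\Omega$ which they do not cover lies in the boundaries of the small cubes.

Small cubes occur only in those $Q$ which touch a cube of another block. As in \eqref{touch}, such cubes satisfy $\ell(Q)^{n-1}\le C(n)\Hn(\Sigma_0\cap\frac{11}{10}Q)$. Therefore
$$\Hn(\Sigma)\le C(n)\Hn(\Sigma_0)\le C(n)\ez P(\Omega).$$
Replacing $\ez$ by $\ez/C(n)$ completes the proof.
\end{proof}

\appendix
\section{Proof of Theorem \ref{selection}}

We reduce the statement to Theorem \ref{main}(ii) by minimizing a perimeter which is cheaper on $\partial^*E$. This device goes back to David and Semmes \cite{DS1998}.

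\begin{proof}[Proof of Theorem \ref{selection}]
Let $0<\ez<1$ and $\lambda=P(E)/|E|$. It suffices to prove the estimates with $C(n)\ez$ in place of $\ez$.

\medskip
\noindent{\bf Step 1: Filling the thin parts of the complement.} Among sets $F\supset E$ of finite perimeter, minimize
$$\mathcal E(F)=\Hn(\partial^*F\setminus\partial^*E)+\ez P(F)+\lambda|F\setminus E| .$$
For a compact set $Y\subset\partial^*E$, the first term differs from $P(F;\R^n\setminus Y)$ by at most $\Hn(\partial^*E\setminus Y)$, whatever $F$ is. It is therefore a uniform limit of functionals which are lower semicontinuous in $L^1_{\rm loc}$. The direct method gives a minimizer $F$. From $\mathcal E(F)\le\mathcal E(E)=\ez P(E)$ we obtain
\begin{equation}\label{F close}
\Hn(\partial^*F\setminus\partial^*E)\le\ez P(E),\qquad P(F)\le P(E),\qquad|F\setminus E|\le\ez|E| .
\end{equation}

\medskip
\noindent{\bf Step 2: Exterior density at small scales.} Fix $x\in\R^n$ and put $m(r)=|B_r(x)\setminus F|$. Comparison with $F\cup B_r(x)$ gives $\ez P(F;B_r(x))\le(1+\ez)m'(r)+\lambda m(r)$ for almost every $r$. By the isoperimetric inequality,
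$$2\ez\,m^\alpha\le\ez P(F;B_r(x))+\ez m'\le3m'+\lambda m .$$
For $r\le r_0:=\ez/(2\lambda)$ we have $\lambda m\le2\lambda r\,m^\alpha\le\ez m^\alpha$, and so $m'\ge\ez m^\alpha/3$. Thus either $m$ vanishes near $0$, or
\begin{equation}\label{F dens}
|B_r(x)\setminus F|\ge\Big(\frac{\ez r}{3n}\Big)^n\quad\text{for all }r\le r_0 .
\end{equation}
Hence $F^{(1)}$ is open, and \eqref{F dens} holds at every point outside it. We replace $F$ by $F^{(1)}$.

\medskip
\noindent{\bf Step 3: Large scales.} Let $s=1/(\ez\lambda)$. By averaging over translations, we can choose a grid of open cubes $S$ of side $s$ such that the union $X$ of their faces satisfies
$$\Hn(F\cap X)\le\frac{n|F|}s\le2n\ez P(E),\qquad\Hn(\partial^*F\cap X)=0 .$$
Then $\sum_SP(F\cap S)\le(1+4n\ez)P(E)$.

Each nonempty set $F\cap S$ satisfies \eqref{ext} with $\kappa=c(n)\ez^{3n}$. This is clear at points of $\partial S$, and for radii $r\ge2\sqrt n\,s$. In the remaining cases it follows from \eqref{F dens}, because $r_0/s=\ez^2/2$. Apply Theorem \ref{main}(ii) to each of these sets. Let $\{\Omega_j\}$ be the family of all the pieces, and let $\Sigma$ be the union of all the cuts, so that $\Hn(\Sigma)\le C(n)\ez P(E)$. The pieces are disjoint $J(n,\ez)$-chord-arc domains and cover almost all of $F$. With \eqref{F close}, this gives the statements on volume.

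\medskip
\noindent{\bf Step 4: The energy estimate.} We have $\partial\Omega_j=\partial_*\Omega_j$, so we may work with the reduced boundaries. A point of $F\cap\partial^*\Omega_j$ lies in $\Sigma\cup(F\cap X)$, and it belongs to at most two of the sets $\partial^*\Omega_j$. These points contribute at most $C(n)\ez P(E)$ to the left side of \eqref{energy}.

A point of $\partial^*\Omega_j\setminus F$ lies in $\partial_*F$, by \eqref{F dens}. A point of $\partial^*F$ belongs to at most one set $\partial^*\Omega_j$, and there $\nu_{\Omega_j}=\nu_F$ because $\Omega_j\subset F$. Likewise $\nu_F=\nu_E$ on $\partial^*F\cap\partial^*E$. So these points contribute at most
$$\int_{\partial^*E}f(x,\nu_E)\,d\Hn+\Hn(\partial^*F\setminus\partial^*E).$$
Now \eqref{energy} follows from \eqref{F close}. The last two assertions of the theorem are the cases $f=1$ and $f=\chi_{\R^n\setminus\partial^*E}(x)$.
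\end{proof}

\end{document}
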